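# An exponential lower bound for feasible descent SQP algorithms with a pivoting operation on nearly orthogonal cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the cost of the pivoting operation by which the feasible descent SQP algorithm of Jian, Tang, Hu and Zheng selects a linearly independent ε-active set. We consider the projection of a point $p$ onto a polyhedron whose $m$ unit constraint gradients have a Gram matrix within $\eta\le 1/2$ of the identity. The quadratic programs use the exact Hessian. For $\eta^2m\ge512\ln(2/\eta)$, we construct a cone on which the determinant test of the pivoting operation forces more than $\exp(\eta^2m/256)$ iterations before the objective gap is halved. The bound holds on an open set of starting points, for all step sizes in $(0,1]$ that preserve feasibility and descent. The starting points are exponentially close to the solution if the correction directions are used, and can be at a distance of order one if they are not. An upper bound $O(m\exp(\eta^2m))$ for the original algorithm, started within unit distance of $p$, shows that the exponent has the exact order. Finally, on a second family of problems, every test that accepts only linearly independent ε-active sets leads to more than $2^{(m-6)/4}$ iterations.

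*MSC:* 90C30; 90C55; 90C60

*Keywords:* SQP; Feasible descent algorithm; Pivoting operation; Lower bound; Skorokhod problem

## 1. Introduction

We consider the projection problem

$$\min\ f_0(x)=\tfrac12\|x-p\|^2\quad\text{s.t.}\quad f_j(x)=b_j-a_j^Tx\le0,\quad j\in L=\{1,\dots,m\},\tag{1.1}$$

where $x\in\mathbb R^n$ and $\|a_j\|=1$. Its solution is denoted by $x^*$, and $-f_j(x)$ is called the slack of constraint $j$. For $I\subseteq L$ we write $G_I=(a_i^Ta_j)_{i,j\in I}$. The identity matrix is $E$, and $e=(1,\dots,1)^T$.

Since the work of Zoutendijk [13], many feasible direction methods have computed their directions from the ε-active constraints only. Panier and Tits [11] showed that feasibility and descent are compatible with the fast local convergence of SQP. In Ref. [6], Jian, Tang, Hu and Zheng obtained superlinear convergence without strict complementarity from one quadratic program and two explicit corrections per iteration. The corrections need linearly independent gradients, so their Algorithm A begins each iteration with a *pivoting operation*. It halves ε until the Gram determinant of the ε-active gradients is at least ε. The analysis in [6] is asymptotic and does not measure the effect of this operation on the number of iterations. Complexity bounds are available for feasible-direction-type methods that keep all constraints in the subproblem; see Li and Milz [8].

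On the other hand, exponential examples have a long history, beginning with Klee and Minty [7]. They are known for pivoting methods on positive definite complementarity problems [4], the gravitational method [10], the Lasso path [9], and Wolfe's minimum norm point method [2,3]. To our knowledge, none of them treats a projection problem in which *all* constraint gradients together are nearly orthonormal. Such a problem is easy: projected gradient steps on its dual contract at the rate $\|G_L-E\|$.

The result closest to ours comes from dynamics. Burago and Ivanov [1] found cones arbitrarily close to an orthant in which a billiard trajectory has exponentially many collisions. A billiard is reflected elastically, whereas a descent path loses its normal velocity and slides along the faces, so a different construction is needed here.

In this paper, we determine how much the pivoting operation can cost. Firstly, we construct a nearly orthogonal cone in which the steepest descent path leaves and rejoins one facet exponentially often. Secondly, we show that an SQP iteration with a small tolerance must follow this path, whatever its step sizes are. The second step uses Skorokhod's reflection formula [12] and the contraction argument of Harrison and Reiman [5].

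Call the first $k$ with $f_0(x^k)-f_0(x^*)\le\frac12\big(f_0(x^0)-f_0(x^*)\big)$ the *halving time*. For feasible descent iterations with the exact Hessian, step sizes in $(0,1]$, and corrections of at most second order, the main results are the following:

- if $\eta\le1/2$ and $\eta^2m\ge512\ln(2/\eta)$, the determinant test gives a halving time above $\exp(\eta^2m/256)$ on a problem with $\|G_L-E\|\le\eta$ (Theorem 4.1);
- if $\|G_L-E\|\le\eta\le1/2$ and $\|x^0-p\|\le1$, the halving time of Algorithm A is $O(m\exp(\eta^2m))$, and it is $O(m)$ if the least eigenvalue replaces the determinant (Theorem 4.2);
- on another problem, whose active gradients are nearly orthonormal at every feasible point, every rule that keeps the ε-active set linearly independent gives a halving time above $2^{(m-6)/4}$ (Theorem 4.3).

When corrections are present, the lower bounds use starting points exponentially close to the solution.

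Section 2 describes the algorithms. Section 3 contains the construction, Section 4 derives the bounds, and Section 5 comments on their scope.

## 2. Algorithm

For a feasible point $x$, let $I(x,\varepsilon)=\{j\in L:-f_j(x)\le\varepsilon\}$. At the iterate $x^k$, Ref. [6] selects constraints as follows, where $\varepsilon_{-1}>0$ is a parameter.

**Pivoting operation (POP).** Start from $\varepsilon=\varepsilon_{k-1}$. Halve $\varepsilon$ until $I(x^k,\varepsilon)=\emptyset$ or $\det G_{I(x^k,\varepsilon)}\ge\varepsilon$. Return $\varepsilon_k=\varepsilon$ and $I_k=I(x^k,\varepsilon_k)$.

With the exact Hessian $H_k=E$, the master direction $d_0^k$ solves

$$\min\ \nabla f_0(x^k)^Td+\tfrac12\|d\|^2\quad\text{s.t.}\quad f_j(x^k)-a_j^Td\le0,\quad j\in I_k.\tag{2.1}$$

**Lemma 2.1.** *Let $z^k=x^k+d_0^k$ and $\Delta_k=f_0(x^k)-f_0(z^k)$. Then $z^k=p+\sum_j\lambda_j^ka_j$, where $\lambda^k\ge0$, and $\lambda_j^k>0$ only if $j\in I_k$ and $f_j(z^k)=0$. Moreover,*

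$$\|d_0^k\|\le\|x^k-p\|,\qquad \Delta_k\ge\tfrac12\|d_0^k\|^2,\qquad \Delta_k\ge f_0(x^k)-f_0(x^*).$$

**Proof.** The point $z^k$ is the projection of $p$ onto $\{x:f_j(x)\le0,\ j\in I_k\}$, and the first assertion is its KKT condition. This set contains $x^*$ and $x^k$. Hence $f_0(z^k)\le f_0(x^*)$ and $\|x^k-p\|^2\ge\|d_0^k\|^2+\|z^k-p\|^2$. □

For affine constraints, formulas (2.21), (2.22) and (2.27) of [6] reduce to

$$d^k=d_0^k+\delta_kv^k,\qquad d_1^k=\|d_0^k\|^\kappa v^k,\qquad \delta_k=\frac{\|d_0^k\|^3}{2|\nabla f_0(x^k)^Tv^k|\,\|d_0^k\|+1}.\tag{2.2}$$

Here $\kappa\in(2,3)$ and $v^k=\sum_{j\in I_k}(G_{I_k}^{-1}e)_ja_j$, so that $a_j^Tv^k=1$ for $j\in I_k$.

**Algorithm A** of [6] uses POP, (2.1) and (2.2), and sets $x^{k+1}=x^k+\tau_kd^k+\tau_k^2d_1^k$. The step $\tau_k$ is the first of $1,\beta,\beta^2,\dots$ for which this point is feasible and

$$f_0(x^{k+1})\le f_0(x^k)+\alpha\tau_k\nabla f_0(x^k)^Td^k,\tag{2.3}$$

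where $\alpha\in(0,\frac12)$ and $\beta\in(0,1)$.

If the active gradients of (1.1) are independent at every feasible point, then all the assumptions (H1)–(H5) of [6] hold. Furthermore, gradient differences equal steps on (1.1). So the modified BFGS update implemented in [6], which starts from $H_0=E$, does produce $H_k\equiv E$.

Our lower bounds apply to the following more general scheme, in which all choices are arbitrary.

**Algorithm B.**

*Data:* a feasible point $x^0$. Set $k=0$.

*Step 1:* Choose $\varepsilon_k\ge0$ and set $I_k=I(x^k,\varepsilon_k)$.

*Step 2:* Solve (2.1). If $d_0^k=0$, stop.

*Step 3:* Choose a correction $r^k\in\operatorname{span}\{a_j:j\in L\}$ and a step $\tau_k\in(0,1]$ such that $x^{k+1}=x^k+\tau_k(d_0^k+r^k)$ is feasible and $f_0(x^{k+1})\le f_0(x^k)$. Increase $k$ and return to Step 1.

We shall refer to three conditions, each meant for all $k$.

**(D)** $I_k=\emptyset$ or $\det G_{I_k}\ge\varepsilon_k$.

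**(LI)** The vectors $a_j$, $j\in I_k$, are linearly independent.

**(C)** $\max_j|a_j^Tr^k|\le4\|d_0^k\|^2$.

The tolerances need not be monotone, so variants of POP that reset ε at each iteration are included.

**Lemma 2.2.** *Algorithm A is a case of Algorithm B that satisfies* (D) *and* (LI). *It also satisfies* (C) *if $\|x^0-p\|\le1$ and, for all $k$, the sum $\sum_{i\in I_k\setminus\{j\}}|a_i^Ta_j|$ is at most $\frac12$ for $j\in I_k$ and at most $1$ for $j\notin I_k$.*

**Proof.** Take $r^k=(\delta_k+\tau_k\|d_0^k\|^\kappa)v^k$. Descent follows from (2.3), because (2.2) gives

$$\nabla f_0(x^k)^Td^k\le\nabla f_0(x^k)^Td_0^k+\tfrac12\|d_0^k\|^2=-\Delta_k.\tag{2.4}$$

POP ensures (D) and (LI). Under the additional hypotheses, $\|G_{I_k}^{-1}e\|_\infty\le2$, so $|a_j^Tv^k|\le2$ for every $j$. By descent and Lemma 2.1, $\|d_0^k\|\le1$, so the coefficient of $v^k$ in $r^k$ is at most $2\|d_0^k\|^2$. □

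## 3. Lower bound analysis for small tolerances

In this section we fix $\eta\in(0,\frac12]$ and integers $K\ge2$, $\nu\ge1$, and put

$$h=\frac1{10K},\quad \mu=\frac h{200},\quad \theta=\frac{\eta}{100K^2},\quad T=\frac14,\quad \omega=\Big(\frac{\theta h}{2}\Big)^{\nu+1}=\Big(\frac{\eta}{2000K^3}\Big)^{\nu+1}.\tag{3.1}$$

Define $\chi=(1,-1,\dots,1,-1)^T\in\mathbb R^{2K}$, and define $c\in[2,3)^{2K}$ by

$$c_{2l-1}=2+10(l-1)h,\qquad c_{2l}=c_{2l-1}+h,\qquad l=1,\dots,K.$$

For a continuous function $g$ on $[0,T]$, let

$$(\Gamma g)(t)=\max_{0\le t'\le t}\max\{0,-g(t')\}.$$

This is Skorokhod's reflection formula, and we apply it to vectors componentwise. The map $\Gamma$ is positively homogeneous and 1-Lipschitz in the supremum norm. If $g+\Gamma g$ vanishes at $\sigma$, then

$$(\Gamma g)(t)-(\Gamma g)(\sigma)=\max_{\sigma\le t'\le t}\big(g(\sigma)-g(t')\big),\qquad t\ge\sigma.\tag{3.2}$$

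The cone will have levels $0,\dots,\nu$ of $2K$ constraints each. A short push from one level lifts all constraints of the next level off the boundary. They return at $2K$ different times, and the alternating sum of their multipliers then consists of $K$ shorter pushes. The next definition makes this precise.

A *signal* is a Lipschitz function $U$ on $[0,T]$ with $U(0)=0$, together with finitely many *pulses* $[\sigma,\sigma+\ell]$, such that:

- the *windows* $[\sigma,\sigma+4\ell]$ are pairwise disjoint subintervals of $[0,T]$;
- almost everywhere, $|U'-1|\le4\mu$ on the pulses and $|U'|\le\mu$ off the pulses.

**Lemma 3.1.** *Let $U$ be a signal. For $i=1,\dots,2K$, let $\varphi_i$ be Lipschitz with $\varphi_i(0)=0$ and $|\varphi_i'|\le\mu/(3K)$, and put*

$$g_i(t)=c_iU(t)-t+\varphi_i(t),\qquad y_i=\Gamma g_i,\qquad w_i=g_i+y_i.$$

(i) *For every pulse, $w_i(\sigma)=w_i(\sigma+4\ell)=0$ and $w_i(\sigma+\ell)\ge\ell/2$.*

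(ii) *We have $y_i(0)=0$ and $0\le y_i'\le2$. The function $\chi^Ty$ is a signal in which each pulse of $U$, of length $\ell$, is replaced by $K$ pulses of length at least $h\ell/2$.*

(iii) *Assertion* (ii) *also holds for the constant function $U\equiv1/16$, counted as one pulse of length $\ell=1/16$.*

**Proof.** (i) Almost everywhere, $|g_i'-(c_i-1)|\le13\mu$ on the pulses and $|g_i'+1|\le4\mu$ off them. Thus $g_i$ increases on the pulses and decreases elsewhere. Since $g_i(0)=0$, we have $w_i=0$ up to the first pulse.

We treat the windows in order. Suppose $w_i(\sigma)=0$. For $\sigma+\ell\le t\le\sigma+4\ell$, integration gives

$$\big|g_i(t)-g_i(\sigma)-\big(c_i\ell-(t-\sigma)\big)\big|\le25\mu\ell=h\ell/8.\tag{3.3}$$

So $g_i(t)-g_i(\sigma)$ is at least $\ell/2$ at $t=\sigma+\ell$ and is negative at $t=\sigma+4\ell$. It has exactly one zero $\rho_i$ between these times, and

$$|\rho_i-\sigma-c_i\ell|\le h\ell/8.\tag{3.4}$$

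By (3.2), $y_i$ is constant on $[\sigma,\rho_i]$. From $\rho_i$ until the next pulse, or until $T$, we have $w_i=0$ and $y_i'=-g_i'\in(0,2]$. Induction over the windows proves (i) and the bound on $y_i'$.

(ii) Consecutive entries of $c$ differ by at least $h$, so (3.4) gives $\rho_1<\dots<\rho_{2K}$ in each window. Take the intervals $[\rho_{2l-1},\rho_{2l}]$ as the new pulses. Their lengths lie between $3h\ell/4$ and $5h\ell/4$. The $l$th new window is therefore contained in

$$\big[\sigma+(c_{2l-1}-h)\ell,\ \sigma+(c_{2l-1}+6h)\ell\big].$$

These intervals are disjoint and lie in the old window.

At almost every time, the indices with $y_i'\ne0$ form a set $\{1,\dots,i_0\}$. The number $i_0$ is odd exactly on the new pulses, and it is zero on the old pulses. So $|U'|\le\mu$ whenever $i_0>0$, and

$$(\chi^Ty)'=\sum_{i\le i_0}\chi_i-U'\sum_{i\le i_0}\chi_ic_i-\sum_{i\le i_0}\chi_i\varphi_i'.$$

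The last sum has modulus at most $2\mu/3$. If $i_0$ is even, the first sum is $0$ and the second has modulus at most $Kh=1/10$, whence $|(\chi^Ty)'|\le\mu$. If $i_0$ is odd, the first sum is $1$ and the second lies in $[0,3]$, whence $|(\chi^Ty)'-1|\le4\mu$.

(iii) Here $g_i$ decreases on $[0,T]=[0,4\ell]$ from a positive value, and $|g_i(t)-(c_i\ell-t)|\le h\ell/8$. Its zero $\rho_i$ satisfies (3.4) with $\sigma=0$. We have $y_i=0$ before $\rho_i$ and $y_i'=-g_i'$ afterwards. Since $U'=0$, the proof of (ii) applies. □

We now chain the levels together. A Gram matrix is symmetric, so each level also acts on the preceding one. The terms $\varphi_i$ will absorb this feedback.

Let $m_0=2K(\nu+1)$. Define a symmetric block tridiagonal matrix $G$ of order $m_0$, with blocks indexed by $s=0,\dots,\nu$, by

$$G_{s,s}=E,\qquad G_{s,s-1}=\theta c\chi^T,\qquad G_{s-1,s}=\theta\chi c^T.$$

Its absolute row sums give

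$$\|G-E\|\le\|G-E\|_\infty\le12K\theta\le\eta.\tag{3.5}$$

With $\gamma=1/(4K)$, define $q,S^0\in\mathbb R^{m_0}$ blockwise by

$$q_s=-\gamma\theta^se,\qquad S_0^0=\gamma c/16,\qquad S_s^0=0\quad(s\ge1).$$

**Lemma 3.2.** *There are continuous functions $S,Y:[0,T]\to\mathbb R^{m_0}$ with*

$$S(t)=S^0+tq+GY(t),\qquad Y=\Gamma(S-Y),\tag{3.6}$$

*and $K^\nu$ disjoint closed intervals with the following property. One fixed component of $S$ vanishes at both ends of each interval and exceeds $28\omega$ at an interior point.*

**Proof.** Let $\mathcal Y$ be the set of Lipschitz functions $\bar y=(\bar y_0,\dots,\bar y_\nu):[0,T]\to\mathbb R^{m_0}$ that vanish at $0$ and whose components have derivatives in $[0,2]$. This set is convex and compact in the supremum norm. Given $\bar y\in\mathcal Y$, put $\bar y_{\nu+1}=0$ and $U_{-1}\equiv1/16$, and define successively

$$y_s=\Gamma\big(cU_{s-1}-te+\theta^2\chi c^T\bar y_{s+1}\big),\qquad U_s=\chi^Ty_s,\qquad s=0,\dots,\nu.$$

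The components of $\theta^2\chi c^T\bar y_{s+1}$ have derivatives of modulus at most $12K\theta^2\le\mu/(3K)$. By Lemma 3.1 and induction, $y\in\mathcal Y$, and $U_s$ is a signal with $K^{s+1}$ pulses of length at least $(h/2)^{s+1}/16$.

The map $\bar y\mapsto y$ is continuous, so it has a fixed point by Schauder's theorem. At that point, set

$$Y_s=\gamma\theta^sy_s,\qquad S_s=\gamma\theta^s\big(cU_{s-1}-te+\theta^2\chi c^Ty_{s+1}+y_s\big).$$

These functions satisfy (3.6). By Lemma 3.1(i), the first component of $S_\nu$ vanishes at the ends of the $K^\nu$ windows of $U_{\nu-1}$. Inside each window it reaches at least

$$\frac{\gamma(\theta h/2)^\nu}{32}=\frac{2000K^3}{128K\eta}\,\omega>28\omega.\qquad\square$$

The next lemma is the contraction argument of [5], applied to approximate solutions. Its constant does not depend on the dimension.

**Lemma 3.3.** *Let $\tilde Y$ be continuous, piecewise affine and nondecreasing on $[0,T]$, with $\tilde Y(0)=0$. Let*

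$$\tilde S(t)=S^0+tq+G\tilde Y(t)+\psi(t)\ge0,$$

*where $\psi$ is continuous and $\|\psi(t)\|_\infty\le2\omega$. Suppose that $\tilde S_j\le2\omega$ on each piece where $\tilde Y_j$ increases. Then $\|\tilde S(t)-S(t)\|_\infty\le14\omega$ on $[0,T]$.*

**Proof.** Put $g=\tilde S-\tilde Y$. Since $\tilde S\ge0$ and $\tilde Y$ is nonnegative and nondecreasing, $\tilde Y\ge\Gamma g$. If $\tilde Y_j(t)>0$, let $t'\le t$ be the first time at which this value is attained. Then $\tilde S_j(t')\le2\omega$, so $\tilde Y_j(t)\le2\omega-g_j(t')$. Hence

$$\Gamma g\le\tilde Y\le\Gamma g+2\omega e.$$

Let $M=\max_t\|\tilde Y(t)-Y(t)\|_\infty$. We have $g-(S-Y)=(G-E)(\tilde Y-Y)+\psi$. By (3.5), (3.6) and the Lipschitz property of $\Gamma$, it follows that $M\le2\omega+\frac12M+2\omega$. Thus $M\le8\omega$, and $\|\tilde S-S\|_\infty\le\frac32M+2\omega\le14\omega$. □

We can now define the optimization problem. Let $R>0$ and $x=(\xi,\zeta,u)$, where $\xi\in\mathbb R$, $\zeta\in\mathbb R^{m_0}$, and $u$ is an optional block of further variables. Consider

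$$\min\ \tfrac12\|x-p\|^2\quad\text{s.t.}\quad G^{1/2}\zeta\ge0,\quad u\in\Omega,\qquad\text{where } p=(0,RG^{-1/2}q,0).\tag{3.7}$$

Here $\Omega$ is any polyhedron containing $0$, described by constraints with unit gradients. The constraints on $\zeta$ have unit gradients and Gram matrix $G$.

The point $\bar x=(R,RG^{-1/2}S^0,0)$ is feasible. Since $\|S^0-q\|^2\le3K\gamma^2$ and $\|G^{-1}\|\le2$, we have $\|\bar x-p\|^2\le\frac{19}{16}R^2$. Consequently,

$$\|x^0-\bar x\|\le\omega R\quad\Longrightarrow\quad\|x^0-p\|\le1.1R.\tag{3.8}$$

Subproblem (2.1) separates over the three blocks, so the $\xi$- and $u$-parts of $z^k$ are always zero.

**Theorem 3.1.** *Apply Algorithm B to* (3.7) *from a feasible $x^0$ with $\|x^0-\bar x\|\le\omega R$. Suppose that $\varepsilon_k\le\omega R$ and $\max_j|a_j^Tr^k|\le\omega R$ for all $k$. Then the halving time exceeds $K^\nu$, and $\|d_0^k\|\ge3R/4$ for all $k\le K^\nu$.*

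**Proof.** Define $t_0=0$ and $1+t_{k+1}=(1+t_k)/(1-\tau_k)$, with $t_{k+1}=\infty$ if $\tau_k=1$. While these times are finite,

$$(1+t_{k+1})x^{k+1}=(1+t_k)x^k+(t_{k+1}-t_k)(z^k+r^k).\tag{3.9}$$

The $\xi$-parts of $z^k$ and $r^k$ vanish. So $\xi^k=\xi^0/(1+t_k)$, and the $\xi$-part of $d_0^k$ is $-\xi^k$. In particular, the algorithm does not stop while $t_k<T$.

Firstly, we show that $t_k<T$ for $k\le K^\nu$. If no $t_k$ reaches $T$, there is nothing to prove. Otherwise let $\bar k$ be the first index with $t_{\bar k}\ge T$. For $k<\bar k$ and $t_k\le t\le\min\{t_{k+1},T\}$, put

$$X(t)=(1+t_k)x^k+(t-t_k)(z^k+r^k).$$

By (3.9), $X$ is continuous. The point $X(t)/(1+t)$ lies on the segment $[x^k,x^{k+1}]$, so it is feasible. For the $m_0$ constraints on $\zeta$, define

$$\tilde S_j(t)=a_j^TX(t)/R\ge0,\qquad \tilde Y_j(0)=0,\qquad \tilde Y_j'=\lambda_j^k/R\ \text{ on the } k\text{th piece}.$$

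Lemma 2.1 gives $\tilde S=S^0+tq+G\tilde Y+\psi$, where $\psi_j(0)=a_j^T(x^0-\bar x)/R$ and $\psi_j'=a_j^Tr^k/R$. Thus $|\psi_j|\le(1+T)\omega\le2\omega$.

If $\lambda_j^k>0$, then $a_j^Tx^k\le\varepsilon_k\le\omega R$ and $a_j^Tz^k=0$. On that piece, therefore, $\tilde S_j\le(1+t_k)\omega+(t-t_k)\omega\le2\omega$.

So Lemma 3.3 applies. On each of the $K^\nu$ intervals of Lemma 3.2, a component of $\tilde S$ is at most $14\omega$ at both ends and exceeds $14\omega$ inside. It is not affine there, so the interval contains one of $t_1,\dots,t_{\bar k-1}$. Hence $\bar k>K^\nu$.

Secondly, for $k\le K^\nu$ we obtain $\xi^k\ge(1-\omega)R/(1+T)>0.79R$, which gives the bound on $\|d_0^k\|$. Setting $\xi=0$ preserves feasibility, so by (3.8),

$$f_0(x^k)-f_0(x^*)\ge\tfrac12(\xi^k)^2>\tfrac14(1.1R)^2\ge\tfrac12\big(f_0(x^0)-f_0(x^*)\big).\qquad\square$$

**Remark 3.1.** Take $K=2$, omit $u$, and let $\varepsilon_k=0$ and $r^k=0$. Algorithm B then projects the negative gradient onto the tangent cone. Theorem 3.1 shows that its halving time exceeds $2^{m/4-1}$, although $\|G_L-E\|\le\eta$ with $\eta$ arbitrarily small.

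## 4. Exponential lower and upper bounds

We begin with the determinant test, which forces a small tolerance even when all gradients are nearly orthonormal.

**Theorem 4.1.** *Let $0<\eta\le\frac12$ and $\eta^2m\ge512\ln(2/\eta)$. There are a problem* (1.1) *with $n=m+1$, all $b_j=0$ and $\|G_L-E\|\le\eta$, and a nonempty open set of feasible points $x^0$ with $\|x^0-p\|\le1$, such that the following holds. Every run of Algorithm B from these points that satisfies* (D) *and* (C)*, and in particular Algorithm A, has halving time greater than*

$$\exp(\eta^2m/256).$$

*For $k\le\exp(\eta^2m/256)$ we have $\|d_0^k\|\ge3R/4$, where $R\ge\exp(-\eta^2m/8)$. If only runs with $r^k\equiv0$ are considered, the problem can be chosen with $R=\frac12$.*

**Proof.** Take $K=\lceil1/\eta\rceil\le2/\eta$ and

$$\nu+1=\Big\lfloor\frac{\eta^2m}{128\ln K}\Big\rfloor\ge4.$$

Then $m_0\le m/40$, and $\nu\ln K\ge\eta^2m/128-2\ln K\ge\eta^2m/256$. Since $\eta/(2000K^3)\ge K^{-15}$, we also have

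$$\omega/8\ge K^{-16(\nu+1)}\ge\exp(-\eta^2m/8).\tag{4.1}$$

Let $\Omega\subset\mathbb R^{m-m_0}$ be the cone given by $P=\lfloor(m-m_0)/2\rfloor\ge m/4$ pairs of constraints. The two unit gradients in a pair have inner product $\eta$, and different pairs are orthogonal. If $m-m_0$ is odd, add one more orthogonal constraint. Then $\|G_L-E\|\le\|G_L-E\|_\infty\le\eta$.

Set $R=\omega/8$, or $R=\frac12$ in the case $r^k\equiv0$. Let $x^0$ be any feasible point within $\omega R$ of $\bar x$. By Lemma 2.2, Algorithm A satisfies (D) and (C). For $R=\omega/8$, condition (C), Lemma 2.1, descent and (3.8) give

$$\max_j|a_j^Tr^k|\le4(1.1R)^2\le\omega R.$$

The same bound is trivial when $r^k\equiv0$.

For a constraint on $u$, we have $a_j^Tx^0\le\omega R$ and $a_j^Tx^{k+1}=(1-\tau_k)a_j^Tx^k+\tau_ka_j^Tr^k$. So its slack never exceeds $\omega R$. If $\varepsilon_k>\omega R$, then $I_k$ contains all $P$ pairs. The block structure, Hadamard's inequality and (4.1) then give

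$$\det G_{I_k}\le(1-\eta^2)^P\le\exp(-\eta^2m/4)\le(\omega/8)^2\le\omega R<\varepsilon_k,$$

which contradicts (D). Hence $\varepsilon_k\le\omega R$ for all $k$, and Theorem 3.1 completes the proof. □

For Algorithm A, the exponent cannot be improved by more than a constant factor.

**Theorem 4.2.** *Suppose that $\|G_L-E\|\le\eta\le\frac12$ in* (1.1)*, and that $x^0$ is feasible with $\|x^0-p\|\le1$. Then the halving time of Algorithm A is at most*

$$\frac{40m}{\alpha\beta\bar\varepsilon},\qquad\bar\varepsilon=\min\big\{\varepsilon_{-1},\tfrac12\exp(-\eta^2m)\big\}.$$

*If the determinant in POP is replaced by the least eigenvalue, the same bound holds with $\bar\varepsilon=\min\{\varepsilon_{-1},\frac14\}$.*

**Proof.** Each $G_I$ has trace $|I|$ and eigenvalues in $[1-\eta,1+\eta]$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$, we get $\det G_I\ge\exp(-\eta^2m)$. The least eigenvalue is at least $\frac12$. POP halves ε only when ε exceeds the tested quantity, so $\varepsilon_k\ge\bar\varepsilon$ in both cases.

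By descent, $\|d_0^k\|\le\|\nabla f_0(x^k)\|\le1$. Also $\|v^k\|^2=e^TG_{I_k}^{-1}e\le2m$. For $\tau\in(0,1]$, formula (2.2) therefore gives

$$\|d^k+\tau d_1^k\|\le4\sqrt m\,\|d_0^k\|,\qquad|\nabla f_0(x^k)^Td_1^k|\le2m\|d_0^k\|^2.$$

Let $\tau\le\bar\varepsilon/(40m)$ and $x=x^k+\tau d^k+\tau^2d_1^k$. The constraints in $I_k$ hold at $x$, because they hold at $x^k$ and $z^k$ and $a_j^Tv^k=1$. The other constraints hold because their slacks at $x^k$ exceed $\bar\varepsilon\ge\|x-x^k\|$. By Lemma 2.1 and (2.4),

$$f_0(x)-f_0(x^k)\le\tau\nabla f_0(x^k)^Td^k+10m\tau^2\|d_0^k\|^2\le\tfrac12\tau\nabla f_0(x^k)^Td^k.$$

So every such $\tau$ is acceptable, and $\tau_k\ge\beta\bar\varepsilon/(40m)$. By (2.3), (2.4) and Lemma 2.1, each iteration multiplies the objective gap by at most $1-\alpha\beta\bar\varepsilon/(40m)$. The assertion follows. □

Let $W(m,\eta)$ be the largest halving time of Algorithm A under the hypotheses of Theorem 4.2. In the range of Theorem 4.1 we have $\ln m\le2\eta^2m$. In that range, for fixed parameters of the algorithm, the two theorems give

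$$\ln W(m,\eta)=\Theta(\eta^2m).$$

The eigenvalue test removes the exponential factor when all gradients together are nearly orthonormal. The next theorem shows that no test for independence does so if this is known only for the active gradients.

**Theorem 4.3.** *Let $0<\eta\le\frac12$, $\nu\ge1$ and $m=n=4\nu+6$. There is a problem* (1.1) *with $\|G_{I(x,0)}-E\|\le\eta$ at every boundary point $x$ of its feasible set, and with the following property. From a nonempty open set of feasible starting points, every run of Algorithm B that satisfies* (LI) *and* (C) *has halving time greater than $2^{(m-6)/4}$. This includes Algorithm A.*

**Proof.** In (3.7), take $K=2$, $R=\omega/8$ and $\Omega=\{u\in\mathbb R:0\le u\le\omega R\}$. The two bounds on $u$ are never active together, so (3.5) gives the assertion on the active gradients.

Let $x^0$ be feasible and within $\omega R$ of $\bar x$. Both bounds on $u$ have slack at most $\omega R$, and their gradients are opposite. So (LI) implies $\varepsilon_k<\omega R$. As in Theorem 4.1, (C) implies $\max_j|a_j^Tr^k|\le\omega R$. Theorem 3.1 now gives a halving time greater than $2^\nu$, and Lemma 2.2 covers Algorithm A. □

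**Remark 4.1.** The order of this exponent is also exact. Take $\varepsilon_k=0$ and $r^k=0$, and use the largest feasible step. This rule satisfies (LI) whenever the active gradients are independent. If $z^k$ is feasible, then $x^{k+1}=x^*$. Otherwise $I_{k+1}$ contains the constraints with $\lambda_j^k>0$ and a constraint violated by $z^k$, so $\|z^{k+1}-p\|>\|z^k-p\|$. No index set repeats, and this classical argument gives termination within $2^m$ iterations.

**Remark 4.2.** The small value of $R$ serves only to make the corrections negligible. Algorithm A with $H_k\equiv E$ can also be exponentially slow at unit scale. The following linear program shows this, but unlike Theorem 4.1 it depends on the corrections and on an exactly tuned step.

Minimize $g(x_1+x_2)+x_3$ subject to $x_1,x_2,x_3\ge0$ and to $P$ pairs of constraints on $u$ as in Theorem 4.1. Let $\tau$ be the smallest power of $\beta$ that is at least $4(1-\eta^2)^P$, with $P$ so large that $\tau\le1/12$. Write $D=\sqrt{1+g^2}$. By the intermediate value theorem, there is $g\in(\frac14,1)$ with

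$$g=\frac{D^3}{2gD+1}+\tau D^\kappa.$$

Start from $(0,\tau g,1)$ and $u=0$. POP gives $\varepsilon_0\le(1-\eta^2)^P<\tau g$, so $d_0^0=(0,-g,-1,0)$. Steps larger than $\tau$ violate $x_2\ge0$. The step $\tau$ is feasible, and it satisfies (2.3) because $\tau gD^\kappa\le D^2/4$. It leads to $(\tau g,0,1-\tau)$, and all constraints on $u$ acquire slack $\tau g$.

From then on $u$ stays fixed, and the same step is repeated with $x_1$ and $x_2$ exchanged. Reaching $x_3\le\frac12$ takes at least $1/(2\tau)\ge\frac\beta8\exp(\eta^2P)$ iterations, all with $\|d_0^k\|\ge1$.

## 5. Concluding remarks

We have shown that the global and superlinear convergence of the algorithm of [6] cannot be supplemented by a bound on the halving time that is polynomial in the dimension and the condition numbers. This holds even for projection onto a nearly orthogonal cone with the exact Hessian. On such problems the determinant test is responsible, and its worst-case cost is $\exp(\Theta(\eta^2m))$ once $\eta^2m\ge512\ln(2/\eta)$. A test on the least eigenvalue removes that cost. Under linear independence of the active gradients alone, however, no choice of tolerances and step sizes in Algorithm B avoids exponential behaviour while (LI) and (C) hold.

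The numerical constants have not been optimized, and the results concern the worst case. They do not cover working sets that are not of the form $I(x^k,\varepsilon_k)$, or matrices $H_k$ chosen to differ from the Hessian. It would be useful to know which such modifications retain the explicit corrections of [6] and admit a polynomial bound.
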